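\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{typearea}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pconv}{\xrightarrow{P}}
\newcommand{\wconv}{\Rightarrow}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\title{A short proof of the functional central limit theorem for integrated parameters of nonstationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Integrated parameters of a locally stationary time series can be estimated at rate $\sqrt{n}$ by linearizing around a lagged pilot estimator.
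The functional central limit theorem behind this method is due to Mies (2023).
This paper gives a short proof of the full theorem which needs neither blocks, nor couplings, nor a strong approximation.
Gordin's martingale decomposition is applied to the linear term with the estimated weights left in place, and the quadratic variation is identified by dominated convergence and the ergodic theorem.
The proof also admits a wider range of lags, whose upper end is sharp.

\medskip
\noindent\textbf{Keywords:} locally stationary process; martingale approximation; random weights; $p$-variation
\end{abstract}

\section{Introduction}

The distribution of an observed time series often drifts or jumps during the sampling period, and inference then calls for limit theorems which do not presuppose stationarity.
A standard setting for such theorems is local stationarity in the sense of \citet{Dahlhaus1997}.
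In its nonlinear form, which goes back to \citet{Zhou2009}, the observations are
\begin{align}
X_{t,n} = G_n(\tfrac{t}{n}, \beps_t)\in\R^d,\qquad t=1,\ldots,n, \label{eqn:X}
\end{align}
where $\beps_t=(\epsilon_t,\epsilon_{t-1},\ldots)$ lists the present and past values of an iid sequence.

Variances, autocorrelations and regression coefficients can all be written as smooth functions $f(\mu^n_u)$ of the local mean $\mu_u^n=\E G_n(u,\beps_0)$ of a suitable series \eqref{eqn:X}.
\citet{Mies2023} estimates $\int_0^u f(\mu^n_v)\,dv$ by expanding $f$ around a pilot estimator $\hat\mu_{t-L,n}$ which lags $L$ steps behind the data.
His main result, Theorem~3.2 in the numbering of the arXiv version, is a functional central limit theorem for this estimator, and it underlies his change-point tests.
The difficult part is the linear term
\begin{align}
\frac{1}{\sqrt n}\sum_{t\leq nu} Df(\hat\mu_{t-L,n})\,(X_{t,n}-\mu^n_{t/n}). \label{eqn:linear}
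\end{align}
Its weights may depend on the whole past up to time $t-L$, and they are consistent only on average over $t$.

The original treatment of \eqref{eqn:linear} is Lemma~C.6 of \citet{Mies2023}.
It cuts the sum into alternating long and short blocks, and couples each block with fresh innovations to obtain two martingales.
Their predictable variations are then brought to the limit by a chain of replacements, each with its own error bound.
A second route is due to \citet[Thm.~5]{Mies2024}, who removes the randomness of the weights by blocking and coupling, and then invokes a refinement of the strong Gaussian approximation of \citet{MiesSteland2023}.
That method provides rates and extends to growing dimension, but it rests on a much deeper result, and it needs the additional restriction $L\ll n^{1/2-1/q}$ when $q$ moments exist.
Long and short blocks also appear in the recent limit theorem of \citet{Heinrichs2026} for unweighted sums in Banach spaces.

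In this paper, we show that none of these constructions is needed.
Because of the lag, the \emph{weighted} summands in \eqref{eqn:linear} have summable conditional expectations.
Hence a single telescoping identity turns \eqref{eqn:linear} into a martingale, up to two boundary terms.
The martingale differences are series with a summable majorant, so their limit can be computed term by term.
If this is done at a uniformly chosen time, convergence in probability is all that is required, and no rates have to be balanced.
The ergodic theorem then gives the quadratic variation.
The only distributional limit theorem we use is the one for martingales, on which the original proof relies as well.

The tools are classical.
The telescoping identity is that of \citet{Gordin1969}, and \citet{Sethuraman2005} use it in a similar spirit to shorten the proof of Dobrushin's theorem for inhomogeneous Markov chains.
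Our dependence condition is of the mixingale type studied by \citet{McLeish1977}.
\citet{Merlevede2019} treat nonstationary arrays under weaker projective conditions, with the convergence of a quadratic functional as a hypothesis.
Closest to our setting, \citet[Thms.~2.7 and 2.9]{Dahlhaus2019} use stationary approximations and martingale projections to derive a law of large numbers and an invariance principle for unweighted sums with H\"older continuous kernels.
Our contribution is to see that these tools handle the estimated weights and the irregular kernel together, in one step.
The Taylor expansion and the Riemann sum bound follow \citet{Mies2023}, and are proved again here.

Section~\ref{sec:model} sets up the model and states a limit theorem for adapted arrays, and Section~\ref{sec:estimator} contains the main result.
The admissible lags are discussed in Appendix~\ref{sec:remarks}.
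Complete proofs are given in Appendix~\ref{sec:proofs}.

\subsubsection*{Notation}
We use $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|Y\|_{L_q}=(\E\|Y\|^q)^{1/q}$.
The gradient $Df$ is a row vector, and $D^2f$ is the Hessian.
The relation $a_n\ll b_n$ means $a_n=o(b_n)$.
The arrow $\wconv$ stands for weak convergence of processes indexed by $u\in[0,1]$ in the Skorokhod space $D[0,1]$, and $B$ is a standard Brownian motion.
We abbreviate $\E_t=\E(\,\cdot\mid\beps_t)$ and $\Proj_t=\E_t-\E_{t-1}$.
By orthogonality, $\|\Proj_tY\|_{L_2}\leq\|\E_tY\|_{L_2}\leq\|Y\|_{L_2}$.

\section{Model}\label{sec:model}

Let $\epsilon_i,\epsilon_i^*$, $i\in\Z$, be iid random variables, and let $\tilde\beps_{t,j}$ be the sequence $\beps_t$ with the single entry $\epsilon_{t-j}$ exchanged for $\epsilon^*_{t-j}$.
We consider \eqref{eqn:X} for measurable kernels $G_n:[0,1]\times\R^\infty\to\R^d$ with a measurable limit $G$.
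The local means are $\mu_u^n=\E G_n(u,\beps_0)$ and $\mu_u=\E G(u,\beps_0)$.
Regularity in time is measured by
\begin{align*}
\|G_n\|_{p\text{-var}}^p=\sup_{0=u_0<\ldots<u_m=1}\ \sum_{i=1}^m\|G_n(u_i,\beps_0)-G_n(u_{i-1},\beps_0)\|_{L_q}^p,
\end{align*}
where the supremum runs over all finite partitions.
The same notation is used for nonrandom functions.
The assumptions are those of \citet{Mies2023}, with the same labels: for some $q>2$, $p\geq1$, $\rho\in(0,1)$ and $C_G<\infty$,
\begin{gather}
\sup_{u}\|G_n(u,\beps_0)-G(u,\beps_0)\|_{L_q}\to0, \tag{A.1}\label{A1}\\
\sup_{n,u}\|G_n(u,\beps_0)\|_{L_q}+\sup_n\|G_n\|_{p\text{-var}}\leq C_G, \tag{A.2}\label{A2}\\
\sup_{n,u}\|G_n(u,\beps_t)-G_n(u,\tilde\beps_{t,j})\|_{L_q}\leq C_G\rho^j,\qquad j\geq1. \tag{A.3}\label{A3}
\end{gather}

Multiplication by estimated weights may destroy these properties.
We therefore work with two weaker ones, which survive it.
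Let $U_{t,n}$, $t,n\geq1$, be real random variables such that $U_{t,n}$ is $\beps_t$-measurable, and let $H:[0,1]\times\R^\infty\to\R$ be measurable.
The first property is that, for a summable sequence $(c_j)_{j\geq0}$,
\begin{align}
\sup_n\sup_{t\geq\max(j,1)}\|\E_{t-j}U_{t,n}\|_{L_q}\leq c_j,\qquad \sup_v\|\E_0H(v,\beps_j)\|_{L_q}\leq c_j. \tag{U.1}\label{U1}
\end{align}
The second says that the array resembles a stationary series near a typical time.
Let $V$ be uniform on $(0,1)$ and independent of the innovations, and put $N=\lceil nV\rceil$.
We require that, as $n\to\infty$,
\begin{align}
U_{N+j,n}-H(V,\beps_{N+j})\pconv0\qquad\text{for each fixed } j\geq0. \tag{U.2}\label{U2}
\end{align}

\begin{theorem}\label{thm:array}
If \eqref{U1} holds for some $q>2$, and \eqref{U2} holds, then
\begin{align*}
\frac1{\sqrt n}\sum_{t=1}^{\lfloor nu\rfloor}U_{t,n}\wconv B\left(\int_0^u\sigma^2(v)\,dv\right),
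\qquad
\sigma^2(v)=\sum_{h\in\Z}\Cov\left(H(v,\beps_0),H(v,\beps_h)\right).
\end{align*}
\end{theorem}

\section{Estimating integrated parameters}\label{sec:estimator}

Let $\mathcal M$ be the convex hull of $\{\mu_u:u\in[0,1]\}$.
For some $\delta\in(0,\infty]$, let $\mathcal M^\delta$ consist of the points at distance less than $\delta$ from $\mathcal M$.
This set is open and convex.
The function $f:\R^d\to\R$ is assumed to be twice differentiable on it, with
\begin{align}
|f(x)|+\|Df(x)\|+\|D^2f(x)\|\leq C_f,\qquad x\in\mathcal M^\delta. \tag{A.4}\label{A4}
\end{align}
A pilot estimator is any array of $\beps_t$-measurable random vectors $\hat\mu_{t,n}$ which, for some integer offset $\tau=\tau_n\geq1$, satisfies
\begin{gather}
\sum_{t=\tau}^n\|\hat\mu_{t,n}-\mu^n_{t/n}\|^2=o_P(\sqrt n), \tag{A.5}\label{A5}\\
P\left(\hat\mu_{t,n}\in\mathcal M^\delta\text{ for all } t=\tau,\ldots,n\right)\to1. \tag{A.6}\label{A6}
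\end{gather}
Given an integer lag $L=L_n$, the linearized estimator is
\begin{align*}
M_n(u)=\frac1n\sum_{t=\tau+L}^{\lfloor nu\rfloor}\left[f(\hat\mu_{t-L,n})+Df(\hat\mu_{t-L,n})(X_{t,n}-\hat\mu_{t-L,n})\right].
\end{align*}
Its limit is described by
\begin{align*}
M(u)=B\left(\int_0^uDf(\mu_v)\Sigma(v)Df(\mu_v)^T\,dv\right),\quad
\Sigma(v)=\sum_{h\in\Z}\Cov\left(G(v,\beps_0),G(v,\beps_h)\right).
\end{align*}

\begin{theorem}\label{thm:main}
Let \eqref{A1}--\eqref{A6} hold with $q>2$ and $p\in[1,4)$.
If $\tau_n\ll n$ and
\begin{align}
\log n\ll L_n\ll n^{1-\max(p,2)/4}, \label{eqn:lag}
\end{align}
then
\begin{align}
\sqrt n\left(M_n(u)-\frac1n\sum_{t=\tau+L}^{\lfloor nu\rfloor}f(\mu^n_{t/n})\right)\wconv M(u). \label{eqn:main-1}
\end{align}
If moreover $p<2$, then
\begin{align}
\sqrt n\left(M_n(u)-\int_{\frac{\tau+L}{n}\wedge u}^uf(\mu^n_v)\,dv\right)\wconv M(u). \label{eqn:main-2}
\end{align}
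\end{theorem}

\begin{remark}
Theorem~3.2 of \citet{Mies2023} is the same statement, with \eqref{eqn:lag} replaced by the conditions $L_n\gg(\log n)^{1+a}$ for some $a\in(0,1)$, $L_n\ll n^{1/(2p)}$, and $L_n\ll n^{1/p-1/4}$.
These imply \eqref{eqn:lag}, because $\frac1{2p}\leq\frac12$ and $\frac1p-\frac14=\frac1p(1-\frac p4)\leq1-\frac p4$.
Thus Theorem~\ref{thm:main} contains the original result.
\end{remark}

\appendix

\section{Further remarks}\label{sec:remarks}

The two observations below concern condition \eqref{eqn:lag}.
They are not used in the proofs.

\subsection{Sharpness of the upper bound on the lag}
Take $d=1$, $f(x)=x^2$, $\delta=\tau=1$, $L\ll n$, and nonrandom data $X_{t,n}=\hat\mu_{t,n}=\mu^n_{t/n}$.
Then $M=0$, and the left side of \eqref{eqn:main-1} at $u=1$ equals
\begin{align*}
-\frac1{\sqrt n}\sum_{t=L+1}^n\left(\mu^n_{t/n}-\mu^n_{(t-L)/n}\right)^2.
\end{align*}
If $p\leq2$, the choice $\mu^n_u=\mathbf 1(u>\frac12)$ gives the value $-L/\sqrt n$.
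If $p>2$, choose $\mu^n_u=(L/n)^{1/p}(-1)^{\lfloor nu/L\rfloor}$, which tends to zero uniformly and has $p$-variation at most $2$.
The value is then $-4(n-L)n^{-1/2}(L/n)^{2/p}$.
In both cases \eqref{A1}--\eqref{A6} hold, and \eqref{eqn:main-1} forces $L\ll n^{1-\max(p,2)/4}$.

\subsection{Logarithmic lags}
The lower bound in \eqref{eqn:lag} can be relaxed to $\sqrt n\rho^L\to0$, the condition suggested by Remark~1 of \citet{Mies2023}.
To see this, replace the array $U_{t,n}$ of Section~\ref{sec:proof-main} by $U_{t,n}-\E_{t-L}U_{t,n}$.
By \eqref{eqn:U-decay}, this alters the normalized partial sums by $O_P(\sqrt n\rho^L)$ uniformly in $u$, and it preserves \eqref{U2}.
The new array is annihilated by $\E_{t-j}$ for $j\geq L$, so it satisfies \eqref{U1} with $c_j$ a multiple of $\rho^j$.

\section{Technical proofs}\label{sec:proofs}

We use the martingale functional central limit theorem in the following form \citep[Thm.~7.1.4(a)]{Ethier1986}.
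For each $n$, let $Z_{1,n},\ldots,Z_{n,n}$ be martingale differences, and let $Q$ be a continuous nonrandom function.
If
\begin{align}
\E\max_{t\leq n}|Z_{t,n}|=o(\sqrt n)
\quad\text{and}\quad
\frac1n\sum_{t=1}^{\lfloor nu\rfloor}Z_{t,n}^2\pconv Q(u)\ \text{ for each } u\in[0,1], \label{eqn:MCLT}
\end{align}
then $n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}Z_{t,n}\wconv B(Q(u))$.

\subsection{Partial sums of adapted arrays}

We first record that the ergodic theorem allows the observable to vary with rescaled time.

\begin{lemma}\label{lem:ergodic}
If $\Phi:[0,1]\times\R^\infty\to\R$ is measurable and $\int_0^1\E|\Phi(v,\beps_0)|\,dv<\infty$, then
\begin{align*}
\int_0^1\Phi(v,\beps_{\lceil nv\rceil})\,dv\to\int_0^1\E\Phi(v,\beps_0)\,dv\qquad\text{in } L_1(P).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ergodic}]
Let $\nu$ be the law of $\beps_0$.
As functions of $\Phi$, both sides are linear contractions from $L_1(dv\otimes\nu)$ to $L_1(P)$.
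Hence it is enough to consider $\Phi(v,x)=\mathbf 1(v\leq u)\varphi(x)$ with $u\in[0,1]$ and $\varphi\in L_1(\nu)$, since these functions span a dense subspace.
For them, the left side is $\frac1n\sum_{t=1}^{\lfloor nu\rfloor}\varphi(\beps_t)$, up to a term of $L_1$ norm $O(1/n)$.
By the ergodic theorem for the iid shift, this converges to $u\,\E\varphi(\beps_0)$ in $L_1(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:array}]
We drop the index $n$ and write $c=\sum_{j\geq0}c_j$.

\underline{Step (i): The martingale.}
Gordin's decomposition reads
\begin{align*}
R_t=\sum_{j\geq1}\E_tU_{t+j}\quad(t\geq0),\qquad
Z_t=\sum_{j\geq0}\Proj_tU_{t+j}=U_t+R_t-R_{t-1}\quad(t\geq1).
\end{align*}
By \eqref{U1}, the series converge in $L_q$, with $\|R_t\|_{L_q}\leq c$ and $\|Z_t\|_{L_q}\leq2c$.
Bounding a maximum of $q$-th powers by their sum, we see that $\E\max_{t\leq n}|R_t|$ and $\E\max_{t\leq n}|Z_t|$ are $O(n^{1/q})=o(\sqrt n)$.
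The $Z_t$ are martingale differences, and $\sum_{t=1}^k(Z_t-U_t)=R_k-R_0$.
It thus remains to check the second condition in \eqref{eqn:MCLT}, with $Q(u)=\int_0^u\sigma^2(v)\,dv$.

\underline{Step (ii): Its stationary counterpart.}
For fixed $v$, the same decomposition of the series $H(v,\beps_t)$ gives martingale differences
\begin{align*}
K(v,\beps_t)=\sum_{j\geq0}\Proj_tH(v,\beps_{t+j}),\qquad \|K(v,\beps_t)\|_{L_q}\leq2c.
\end{align*}
The kernel $K$ can be chosen jointly measurable and free of $t$, because $\E_t$ simply integrates out the innovations after time $t$.
By \eqref{U1}, the series $H(v,\beps_t)$ is centered, and its autocovariance at lag $h\geq0$ is bounded in modulus by the summable sequence $c_0c_h$.
The partial sums of $H(v,\beps_t)$ and $K(v,\beps_t)$ differ by at most $2c$ in $L_2$, so that
\begin{align}
\sigma^2(v)=\lim_{m\to\infty}\frac1m\Big\|\sum_{t=1}^mH(v,\beps_t)\Big\|_{L_2}^2
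=\lim_{m\to\infty}\frac1m\Big\|\sum_{t=1}^mK(v,\beps_t)\Big\|_{L_2}^2
=\E K(v,\beps_0)^2. \label{eqn:sigma}
\end{align}

\underline{Step (iii): The quadratic variation.}
For $v\in(0,1)$, put $\Delta_j(v)=U_{\lceil nv\rceil+j}-H(v,\beps_{\lceil nv\rceil+j})$.
Then
\begin{align*}
Z_{\lceil nv\rceil}-K(v,\beps_{\lceil nv\rceil})=\sum_{j\geq0}\Proj_{\lceil nv\rceil}\Delta_j(v).
\end{align*}
The $L_2$ norm of the $j$-th term is at most $\|\Delta_j(v)\|_{L_2}$, and by \eqref{U1} it is also at most $2c_j$.
Moreover, $\Delta_j(V)\pconv0$ by \eqref{U2}, and $\|\Delta_j(V)\|_{L_q}\leq2c_0$ with $q>2$, so $\Delta_j(V)\to0$ in $L_2$.
Minkowski's inequality in $L_2(dv\otimes P)$ and dominated convergence give
\begin{align*}
\|Z_N-K(V,\beps_N)\|_{L_2}\leq\sum_{j\geq0}\min\left(2c_j,\|\Delta_j(V)\|_{L_2}\right)\to0.
\end{align*}
By the Cauchy--Schwarz inequality, $\int_0^1\E|Z_{\lceil nv\rceil}^2-K(v,\beps_{\lceil nv\rceil})^2|\,dv\to0$.
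Therefore
\begin{align*}
\frac1n\sum_{t=1}^{\lfloor nu\rfloor}Z_t^2
=\int_0^uZ_{\lceil nv\rceil}^2\,dv+O_P(\tfrac1n)
=\int_0^uK(v,\beps_{\lceil nv\rceil})^2\,dv+o_P(1).
\end{align*}
By Lemma~\ref{lem:ergodic} and \eqref{eqn:sigma}, the right side converges in probability to $Q(u)$.
\end{proof}

\subsection{Limit theorem for the estimator $M_n(u)$}\label{sec:proof-main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{A1} and \eqref{eqn:lag}, we may take $n$ so large that $\mu^n_u\in\mathcal M^\delta$ for all $u$, and $\rho^L\leq(n+1)^{-2}$.
Constants $C$ depend only on $C_G$, $C_f$ and $\rho$.
Let $g=Df$ on $\mathcal M^\delta$ and $g=0$ elsewhere, so that $\|g\|\leq C_f$.
Define
\begin{align*}
U_{t,n}=g(\hat\mu_{t-L,n})(X_{t,n}-\mu^n_{t/n}),\qquad \tau+L\leq t\leq n,
\end{align*}
and $U_{t,n}=0$ for all other $t$.
We will apply Theorem~\ref{thm:array} to this array and the kernel $H(v,x)=Df(\mu_v)(G(v,x)-\mu_v)$, for which $\sigma^2(v)=Df(\mu_v)\Sigma(v)Df(\mu_v)^T$.

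\underline{Step (i): Linearization.}
Put $r=\max(p,2)$, so that $\|\mu^n\|_{r\text{-var}}\leq\|\mu^n\|_{p\text{-var}}\leq C_G$ by \eqref{A2}.
As $t$ runs through one residue class modulo $L$, the intervals $(\frac{t-L}n,\frac tn)$ are disjoint.
Each class thus contributes at most $C_G^r$ to the second sum in
\begin{align*}
\frac1n\sum_{t=L+1}^n\|\mu^n_{t/n}-\mu^n_{(t-L)/n}\|^2
\leq\Big(\frac1n\sum_{t=L+1}^n\|\mu^n_{t/n}-\mu^n_{(t-L)/n}\|^r\Big)^{2/r}
\leq C_G^2\Big(\frac Ln\Big)^{2/r}.
\end{align*}
The right side is $o(n^{-1/2})$ by \eqref{eqn:lag}.
Together with \eqref{A5}, this shows
\begin{align}
A_n:=\frac1n\sum_{t=\tau+L}^n\|\hat\mu_{t-L,n}-\mu^n_{t/n}\|^2=o_P(n^{-1/2}). \label{eqn:An}
\end{align}
On the event in \eqref{A6}, we may expand $f(\mu^n_{t/n})$ around $\hat\mu_{t-L,n}$ within the convex set $\mathcal M^\delta$, and obtain
\begin{align*}
\sup_u\Big|M_n(u)-\frac1n\sum_{t=\tau+L}^{\lfloor nu\rfloor}f(\mu^n_{t/n})-\frac1n\sum_{t=1}^{\lfloor nu\rfloor}U_{t,n}\Big|\leq\frac{C_f}2A_n.
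\end{align*}
Hence \eqref{eqn:main-1} follows from Theorem~\ref{thm:array} once \eqref{U1} and \eqref{U2} are verified.

\underline{Step (ii): Condition \eqref{U1}.}
As observed by \citet{Wu2005}, independence of the innovations gives
\begin{align*}
\Proj_{t-i}G_n(u,\beps_t)=\E_{t-i}\left[G_n(u,\beps_t)-G_n(u,\tilde\beps_{t,i})\right].
\end{align*}
For $i\geq1$, this has $L_q$ norm at most $C_G\rho^i$ by \eqref{A3}.
As $i\to\infty$, backward martingale convergence and Kolmogorov's zero-one law yield $\E_{t-i}G_n(u,\beps_t)\to\mu^n_u$ in $L_q$.
Summing over $i\geq j$, or using \eqref{A2} if $j=0$, we find
\begin{align*}
\|\E_{t-j}G_n(u,\beps_t)-\mu^n_u\|_{L_q}\leq C\rho^j,\qquad j\geq0.
\end{align*}
By \eqref{A1}, this bound passes to $G$, whence $\|\E_0H(v,\beps_j)\|_{L_q}\leq C\rho^j$.
For $i=\min(j,L)$, the bounded weight $g(\hat\mu_{t-L,n})$ is $\beps_{t-i}$-measurable and can be taken out of $\E_{t-i}$.
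Thus
\begin{align}
\|\E_{t-j}U_{t,n}\|_{L_q}\leq\|\E_{t-i}U_{t,n}\|_{L_q}\leq C\rho^{\min(j,L)}. \label{eqn:U-decay}
\end{align}
Since $U_{t,n}=0$ for $t>n$, only the indices $j\leq t\leq n$ matter in \eqref{U1}, and for these $\rho^L\leq(j+1)^{-2}$.
So \eqref{U1} holds with $c_j=C\rho^j+C(j+1)^{-2}$.

\underline{Step (iii): Condition \eqref{U2}.}
By \eqref{A1} and \eqref{A2}, we have $\|G\|_{p\text{-var}}\leq C_G$.
For each $\eta>0$, there are consequently at most $(C_G/\eta)^p$ points $v$ with $\limsup_{u\to v}\|G(u,\beps_0)-G(v,\beps_0)\|_{L_q}>\eta$.
Hence $V$ is almost surely a continuity point of $u\mapsto G(u,\beps_0)\in L_q$.

Fix $j$ and let $t=N+j$, so that $t/n\to V$.
The event $\Omega_n=\{\tau+L\leq t\leq n\}$ has probability tending to one, because $\tau+L\ll n$, and we argue on this event.
Conditioning on $V$, and using the continuity and \eqref{A1}, we get
\begin{align}
X_{t,n}-G(V,\beps_t)\pconv0,\qquad \mu^n_{t/n}\pconv\mu_V. \label{eqn:local}
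\end{align}
The index $t$ is independent of the innovations and takes each value with probability at most $1/n$.
Markov's inequality, applied conditionally on the innovations, and \eqref{eqn:An} give
\begin{align*}
P\left(\Omega_n\cap\{\|\hat\mu_{t-L,n}-\mu^n_{t/n}\|>\eta\}\right)\leq\E\min\left(1,A_n/\eta^2\right)\to0.
\end{align*}
Thus $\hat\mu_{t-L,n}\pconv\mu_V$.
As $g$ is continuous at every point of $\mathcal M$, also $g(\hat\mu_{t-L,n})\pconv Df(\mu_V)$.
Together with \eqref{eqn:local} and $G(V,\beps_t)-\mu_V=O_P(1)$, this yields \eqref{U2}, and \eqref{eqn:main-1} is proved.

\underline{Step (iv): Centering by the integral.}
The function $\phi(v)=f(\mu^n_v)$ satisfies $|\phi|\leq C_f$ and $\|\phi\|_{p\text{-var}}\leq C_fC_G$.
The centering sum in \eqref{eqn:main-1} is within $C_f/n$ of the integral of $\phi(\lfloor nv\rfloor/n)$ over $[\frac{\tau+L}n\wedge u,u]$.
By H\"older's inequality,
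\begin{align*}
\int_0^1\left|\phi(v)-\phi(\tfrac{\lfloor nv\rfloor}n)\right|dv
=\int_0^1\frac1n\sum_{t=0}^{n-1}\left|\phi(\tfrac{t+s}n)-\phi(\tfrac tn)\right|ds
\leq C_fC_G\,n^{-1/p}.
\end{align*}
For $p<2$, the two centerings therefore differ by $o(n^{-1/2})$ uniformly in $u$, and \eqref{eqn:main-2} follows from \eqref{eqn:main-1}.
\end{proof}

\end{document}
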